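# What Do the Ratios of Conditional to Unconditional Order-α Efficiency Scores Determine?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The effect of environmental factors on production is commonly read from ratios of conditional to unconditional order-$\alpha$ efficiency scores. We determine exactly what is lost in this division. Fix a production plan, assume a finite logarithmic moment, and take as known the law of the environment among firms using no more inputs. The ratios, over all orders and environments, then determine all the scores up to one common factor if and only if no order is neutral. For ratios continuous in the order, neutral means that the ratio equals one in almost every environment. We give the exact identified set in general, and an inversion algorithm. Under a finite variance and a uniform non-neutrality condition, inversion is Lipschitz stable with a constant of optimal order. In regular single-output models without neutral orders, where inefficiency is multiplicative and independent of the inputs given the environment, the ratios at all plans and the law of inputs and environment determine the inefficiency distribution, and the frontier up to a constant factor. Averaging over firms can destroy this information. With two inputs that depend on a categorical environment, every finite table of positive numbers is a table of mean ratios in a model where the environment affects neither frontier nor inefficiency.

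**Keywords:** conditional efficiency measures, quantile frontiers, identification, isotonic regression, martingales

**JEL Classification:** C14, C61, D24

## 1 Introduction and Basic Notations

An environmental factor can move the production frontier, and it can change how firms are spread below that frontier. A standard way to study both effects is to divide a conditional efficiency score by its unconditional version (Daraio and Simar, 2005, building on Cazals et al., 2002). Bădin, Daraio and Simar (2010, Section 2.3) examine these ratios for quantile frontiers. They show that, at a given order, a frontier shift can be reinforced or offset by a change in the distribution, and they recommend inspecting several orders together. We ask how far this can go. *If the ratios are known for all orders and all environments, how much of the production process is known?*

Let $X\in\mathbb R_+^p$ be the inputs, $Y\in(0,\infty)^q$ the outputs and $Z\in\mathbb R^r$ the environmental factors. A Data Generating Process (DGP) is a law of $(X,Y,Z)$. Fix a plan $(x,y)$ with $y>0$ and $\operatorname{Prob}(X\le x)>0$. Its order-$\alpha$ output score (Aragon et al., 2005; Daouia and Simar, 2007) is

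$$\lambda_\alpha(x,y)=\sup\{\lambda>0:\operatorname{Prob}(Y\ge\lambda y\mid X\le x)>1-\alpha\},\qquad 0<\alpha<1 .$$

Conditioning also on $Z=z$ gives $\lambda_\alpha(x,y|z)$. The full-frontier scores are the limits as $\alpha\to1$. The ratio and its average over firms are

$$R_\alpha(x,y|z)=\frac{\lambda_\alpha(x,y|z)}{\lambda_\alpha(x,y)},\qquad \tau^z_\alpha=\mathbb E\big[R_\alpha(X,Y|z)\mid Z=z\big].\tag{1.1}$$

Until Section 4 the plan is fixed, and all probabilities are conditional on $X\le x$. Let $\nu$ be the law of $Z$ and put $W=\log\min_j(Y^j/y^j)$. Our standing assumption, for every DGP considered, is

$$\mathbb E|W|<\infty .\tag{1.2}$$

Write $F$ and $F_z$ for the distribution functions of $W$ and of $W$ given $Z=z$. Their left-continuous quantile functions, and the difference between them, are

$$L(\alpha)=\log\lambda_\alpha(x,y),\qquad L_z(\alpha)=\log\lambda_\alpha(x,y|z),\qquad \delta_z(\alpha)=L_z(\alpha)-L(\alpha)=\log R_\alpha(x,y|z).$$

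Breaking ties at random, we can write $W=L_Z(A)$, with $A$ uniform on $(0,1)$ and independent of $Z$. Two DGPs are *equivalent* at $(x,y)$ if they have the same $\nu$ and, for $\nu$-almost every $z$, the same function $\delta_z$.

One might expect $L$ to have cancelled in $\delta_z$. An example shows otherwise. Let $Z=\pm1$ with equal probabilities, and let $W=\varepsilon Z-U$, where $\varepsilon>0$ and $U$ is an independent exponential variable with rate $\theta$. For $\alpha\le1/2$,

$$\log R_\alpha(x,y|z)=\varepsilon z+\theta^{-1}\log\cosh(\theta\varepsilon).$$

The slope in $z$ gives the frontier shift. The height of the curve is strictly increasing in $\theta$, so it gives the law of $U$, although $Z$ has no effect on that law. Our main result is that this phenomenon requires no parametric form, density or smoothness.

Later work on conditional efficiency develops the reading of the ratios (Bădin et al., 2012, 2014), location-scale models (Florens et al., 2014) and tests of separability (Daraio et al., 2018). To our knowledge, the inverse problem has not been posed. Mathematically, it is the problem of solving for $L$ the equation

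$$L(A)+\delta_Z(A)\overset{d}{=}L(A).\tag{1.3}$$

Thus $F$ is stationary for a population whose members make rank-dependent jumps, a random version of the transport-collapse step of Brenier (1984). Related profiles have been studied for difference schemes (Jennings, 1974) and for rank-dependent jump rates (Stolyar, 2020). The closest result we know is Proposition 3.1 of Jourdain and Reygner (2013) on rank-based diffusions, where positivity of the integrated drift plays the role of our non-neutrality. These results do not cover (1.3), whose jumps may be discrete and may depend irregularly on the rank. We use instead the fact that every $L+\delta_z$ is nondecreasing, which turns (1.3) into a dynamic programming equation.

Section 2 gives the identified set. Section 3 gives the inversion algorithm and its stability. Section 4 treats single-output models and the averages $\tau_\alpha^z$, and Section 5 concludes. The longer proofs are in the Appendix.

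## 2 Information Carried by the Ratios

### 2.1 A fixed point equation

For $0\le b\le1$ define

$$\Delta_z(b)=\int_0^b\delta_z(\alpha)\,d\alpha,\qquad V(b)=b\,\mathbb EW-\int_0^bL(\alpha)\,d\alpha .\tag{2.1}$$

The function $V$ is continuous, concave and zero at $0$ and $1$. It is minus the absolute Lorenz curve of $W$ (Moyes, 1987). The quantity $V(b)/(b(1-b))$ is the difference in mean log output between the best fraction $1-b$ of the firms and the rest. Knowing $V$ amounts to knowing all the $\lambda_\alpha(x,y)$ up to a common factor.

For a bounded Borel function $v$ on $[0,1]$, let

$$\mathcal Tv(b)=\sup\big\{\mathbb E[v(B)-\Delta_Z(B)]:\ Z\sim\nu,\ 0\le B\le1,\ \mathbb EB=b\big\},\tag{2.2}$$

where the supremum is over joint laws of $(B,Z)$. This operator depends only on $\nu$ and the ratios. It is order preserving and nonexpansive in the supremum norm. Mixing two joint laws shows that $\mathcal Tv$ is concave.

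The next lemma is a form of the classical duality between integrated distribution functions and integrated quantile functions (Ogryczak and Ruszczyński, 2002).

**Lemma 1.** *Let $0<b<1$ and $L(b)\le t\le L(b+)$. Every $B$ in (2.2) satisfies $\mathbb E[V(B)-\Delta_Z(B)]\le V(b)$, with equality if and only if $F_Z(t-)\le B\le F_Z(t)$ almost surely. Consequently,*

$$\mathcal TV=V,\qquad\text{or equivalently}\qquad \min_{\mathbb EB=b}\mathbb E\int_0^BL_Z=\int_0^bL .\tag{2.3}$$

*Proof.* The function $a\mapsto\int_0^a(t-L_z)$ has maximum $\mathbb E[(t-W)_+\mid Z=z]$, attained exactly on $[F_z(t-),F_z(t)]$. The same holds without conditioning, and $F(t-)\le b\le F(t)$. Hence

$$\mathbb E[V(B)-\Delta_Z(B)]=b(\mathbb EW-t)+\mathbb E\int_0^B(t-L_Z)\le b(\mathbb EW-t)+\mathbb E(t-W)_+=V(b),$$

with the stated case of equality. Some convex combination of $F_Z(t-)$ and $F_Z(t)$ has mean $b$, so equality is attained. At $b=0$ and $b=1$, (2.3) follows from $\Delta_z(0)=0$ and $\mathbb E\Delta_Z(1)=0$. ∎

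### 2.2 Neutral orders

We call an order $u\in(0,1)$ *neutral* if

$$\delta_z(u)\le0\le\delta_z(u+)\qquad\text{for $\nu$-almost every }z.\tag{2.4}$$

When the ratios are continuous in the order, this says that the curve $z\mapsto R_u(x,y|z)$ is almost everywhere equal to one. Let $\mathcal N$ be the set of neutral orders.

**Lemma 2.** *The continuous function $\bar\Delta=\mathbb E\Delta_Z$ is nonnegative, and its zero set is $\mathcal N\cup\{0,1\}$. Outside a single null set of $z$, the inequalities (2.4) hold for all $u\in\mathcal N$.*

*Proof.* Take $B\equiv b$ in Lemma 1. Then $\bar\Delta(b)\ge0$, with equality if and only if $L_Z(b)\le t\le L_Z(b+)$ almost surely. Using $t=L(b)$ and $t=L(b+)$ shows that equality is equivalent to (2.4).

Now take a countable dense subset of $\mathcal N$ containing every point of $\mathcal N$ that is isolated on at least one side. One null set serves for this subset. Every other neutral order is approached by the subset from both sides. The conclusion follows because $\delta_z$ is left-continuous and $\delta_z(\cdot+)$ is right-continuous. ∎

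We discard this null set. The connected components of the open set $(0,1)\setminus\mathcal N$ will be called the *active intervals*.

### 2.3 What do the ratios determine?

**Theorem 1.** *Assume (1.2), and let $\tilde L$ be an integrable, left-continuous quantile function. There is an equivalent DGP with unconditional log scores $\tilde L$ if and only if $\tilde L-L$ is constant on each active interval. Its conditional log scores are then $\tilde L+\delta_z$.*

The proof is in Appendix A.1. To restate the theorem, define the *spacing measure* $\mu$ on $(0,1)$ by

$$\mu([\alpha,\beta))=\log\frac{\lambda_\beta(x,y)}{\lambda_\alpha(x,y)} .$$

The ratios determine $\mu$ outside $\mathcal N$. On $\mathcal N$ they leave it free, subject only to (1.2).

**Corollary 1.** *The ratios and $\nu$ determine all the scores $\lambda_\alpha(x,y)$ and $\lambda_\alpha(x,y|z)$ up to one common factor if and only if $\mathcal N$ is empty. Within the class of DGPs with continuous $L$, they do so if and only if $\mathcal N$ is countable.*

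*Proof.* If $\mathcal N$ is empty, $\mu$ is determined. Otherwise we may add to $\mu$ an atom in $\mathcal N$. Continuous $L$ correspond to atomless $\mu$. Such measures vanish on a countable set, while an uncountable $\mathcal N$ carries an atomless probability measure that we may add to $\mu$. ∎

Three comments are in order.

First, suppose that no order is neutral and the full-frontier scores are finite. Letting $\alpha\to1$ in $R_\alpha$ gives the frontier shift, as is well known. Corollary 1 also gives $\lambda_\alpha(x,y|z)/\lambda(x,y|z)$ for every $\alpha$. This is the entire distribution of firms below the frontier in each environment, and it is determined whether or not separability holds.

Second, the heights of the curves are essential. Their shapes give only the quantile differences $L_z-L_{z'}$ (Doksum, 1974), which do not change when an arbitrary quantile function is added to every $L_z$. Identification comes from the fact that the denominator in (1.1) refers to the pooled population.

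Third, the theorem applies to empirical distributions. With categorical $Z$ and frequency estimators, suppose that no empirical order is neutral. The estimated ratios and the group sizes then reveal, up to one factor, the values $\min_jY_i^j/y^j$ in every group among the firms with $X_i\le x$. A complete set of such ratios therefore does not protect confidential data.

## 3 Inversion of the Ratios

### 3.1 The inversion algorithm

Start from $\ell_0=0$ and repeat the following steps.

**[1]** For each $z$, form $\ell_N+\delta_z$. This multiplies the current guess of the scores by the ratios.

**[2]** Replace this function by its isotonic regression $\ell_{N,z}$, the left derivative of the greatest convex minorant of its integral (Barlow et al., 1972).

**[3]** Pool the environments: let $\ell_{N+1}$ be the quantile function of $\ell_{N,Z}(A)$.

Put $V_N(b)=-\int_0^b\ell_N$. Let $V^\circ$ be the function (2.1) of a law whose spacing measure is $\mu$ restricted to $(0,1)\setminus\mathcal N$.

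**Theorem 2.** *Under (1.2), $V_N=\mathcal T^N0$, and $V_N$ increases uniformly to $V^\circ$, which is the smallest $V$ among equivalent DGPs. In particular, if $\mu(\mathcal N)=0$, then at all continuity points $\alpha,\beta$ of $L$,*

$$\frac{\lambda_\beta(x,y)}{\lambda_\alpha(x,y)}=\lim_{N\to\infty}\exp\{\ell_N(\beta)-\ell_N(\alpha)\}.\tag{3.1}$$

The algorithm also characterizes the families of curves that can occur as ratios.

**Corollary 2.** *Let $\delta_z(\alpha)$ be left-continuous in $\alpha$ and integrable for $\nu(dz)\,d\alpha$, with integral zero. It is the log ratio of a DGP satisfying (1.2) if and only if $V_N$ converges uniformly to a function $v$ such that $v-\Delta_z$ is concave for almost every $z$.*

Both statements are proved in Appendix A.2.

### 3.2 Errors in the ratios

In practice the ratios and $\nu$ are estimated, and only a grid of orders is used. The resulting error is governed by how strongly the environment separates good firms from bad ones.

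For $0<b<1$ and $t=L(b)$, let $\Gamma_b(z)$ be a convex combination of $F_z(t-)$ and $F_z(t)$, with weights independent of $z$, such that $\mathbb E\Gamma_b(Z)=b$. Put

$$w(b)=\sqrt{b(1-b)},\qquad \rho=\sup_{0<b<1}\frac{\mathbb E\,w(\Gamma_b(Z))}{w(b)}\le1 .\tag{3.2}$$

The quotient is the Hellinger affinity between the law of $Z$ in the worst fraction $b$ of the firms and its law in the rest. By Lemma 1, it equals one only at neutral orders. We regard $\rho<1$ as a uniform non-neutrality condition.

The operator $\mathcal T$ uses only the law of the random curve $\delta_Z$. We therefore describe the available approximation by a random curve $\hat\delta\in L^2(0,1)$, for instance an estimated curve at a randomly chosen sample value of $Z$, the data being held fixed. Assume that, for some coupling with $Z$,

$$\mathbb E\int_0^1(\hat\delta-\delta_Z)^2\le\eta^2,\qquad \mathbb E\int_0^1\hat\delta=0 .\tag{3.3}$$

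The second condition is obtained by centering, which does not increase the error. The curves $\hat\delta$ need not be the log ratios of any DGP. Let $\hat{\mathcal T}$ be (2.2) with $\hat\delta$ in place of $\delta_Z$, and define

$$\hat V_0=0,\qquad \hat V_{N+1}=\hat{\mathcal T}\hat V_N-\eta w .$$

**Theorem 3.** *(i) Suppose that $\sigma^2=\operatorname{Var}W<\infty$, $\rho<1$ and (3.3) holds. Then for all $N$ and $b$,*

$$0\le V(b)-\hat V_N(b)\le\Big(\sigma\rho^N+\frac{2\eta}{1-\rho}\Big)\sqrt{b(1-b)} .\tag{3.4}$$

*(ii) Let $0<\gamma\le1/100$ and $0<\eta\le50\gamma$. There are two DGPs with the same $\nu$, finite full-frontier scores, $\sigma^2\le5$ and $\rho\le1-\gamma$, whose log ratios are within $\eta$ in $L^2(\nu(dz)\,d\alpha)$, and whose values of $V(1/2)$ differ by at least $\eta/(200\gamma)$.*

Thus no inversion method improves on the worst-case order $\eta/(1-\rho)$. The proof is in Appendix A.3. It uses two familiar devices: the Lyapunov function $w$ for martingales absorbed at $0$ and $1$ (e.g. Hassani et al., 2014), and the subtraction of an error bound at each step of a value iteration (e.g. Jin et al., 2021).

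For example, suppose that $W$ takes values in an interval of length $D$. Replacing each $\delta_z$ by its values at the midpoints of $J$ equal cells, and centering, gives (3.3) with $\eta=2D/\sqrt J$, because $L_z$ and $L$ are monotone. So (3.4) also covers a finite grid of orders.

## 4 Illustrations with a Single Output

We now take $q=1$, so that the ratios do not depend on $y$, and let $x$ vary. Probabilities are no longer implicitly conditional on $X\le x$.

### 4.1 Recovering the frontier and the inefficiency

Corollary 1 leaves one unknown factor for each $x$. These factors are tied together in the model

$$Y=\varphi(X,Z)e^{-U}.\tag{4.1}$$

We use the following assumptions, in which inequalities between vectors hold in every coordinate.

**(S1)** $X$ takes values in a box $[\underline x,\overline x]$. For each $z$, its conditional density is bounded away from zero and infinity on this box.

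**(S2)** Each $\varphi(\cdot,z)$ is continuous and nondecreasing on the box, and positive for $x>\underline x$. Given $Z$, the variable $U\ge0$ is independent of $X$ and has $0$ in its support. Also $\mathbb E(\log Y)^2<\infty$.

**Theorem 4.** *Let two DGPs of the form (4.1), given by $(\varphi,U)$ and $(\tilde\varphi,\tilde U)$, satisfy (S1) and (S2) with the same law of $(X,Z)$. Suppose that they are equivalent at every $x>\underline x$, and that there is no neutral order for a dense set of $x$. Suppose also that one of the following holds:*

*(a) $\varphi(\underline x,z)>0$ and $\tilde\varphi(\underline x,z)>0$ for all $z$;*

*(b) $p=1$ and, on a set of $z$ of positive probability, $\varphi(\cdot,z)$ is not a constant times a power of the distribution function $F_{X|Z}(\cdot|z)$.*

*Then there is a constant $C>0$ such that, for almost every $z$, $\tilde\varphi(\cdot,z)=C\varphi(\cdot,z)$, and $\tilde U$ and $U$ have the same law given $Z=z$.*

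The proof is in Appendix A.4. Under these assumptions, ratios built to describe the environment also determine every output elasticity of the technology.

The restriction in (b) cannot be dropped. Let $X$ and $T$ be uniform on $(0,1)$, with $X$, $T$ and $Z$ independent, and compare

$$Y=s(Z)X^aT^{a'}\qquad\text{and}\qquad\tilde Y=s(Z)X^{a'}T^a,\qquad a\neq a',\quad a,a'>0 .\tag{4.2}$$

Given $X\le x$, the variable $X/x$ is uniform. The two conditional laws therefore differ only by the factor $x^{a'-a}$, and all the ratios agree. No order is neutral if $s(Z)$ is nondegenerate.

Consider now the three simulation designs of Bădin et al. (2010). Here $X\sim U(0,1)$, $Z\sim U(0,4)$ and a half-normal $U_0$ are independent. With $k(z)=1+|z-2|/2$, the output is $\sqrt{2X-X^2}$ multiplied by $e^{-U_0}$, $e^{-k(Z)U_0}$ or $e^{-k(Z)-U_0}$, respectively.

In the first design every order is neutral, and the ratios say nothing about the frontier. In the other two, $F_z$ is continuous, and $F_z(t)$ is strictly increasing in $k(z)$ as long as it lies in $(0,1)$. A neutral order $u$ would require $F_z(L(u))=u$ for almost every $z$, so there is none. Condition (b) holds. Hence, within model (4.1), the ratios determine the circular frontier up to scale and the half-normal inefficiency exactly.

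### 4.2 The averaged ratios

Applications usually report the averages $\tau^z_\alpha$. When inputs and environment are independent, these still bound the dispersion of the firms from below. Write $V^x$ and $\delta_z^x$ for the objects at $x$, and let $\mathcal T_\tau$ be (2.2) with $\log\tau_\alpha^z$ in place of $\delta_z(\alpha)$.

**Proposition 1.** *Let $q=1$, and let $X$ satisfy (S1) and be independent of $Z$. Suppose that $\mathbb E|\log Y|$ and $\mathbb E\int_0^1\tau_\alpha^Z\,d\alpha$ are finite. Then*

$$\sup_N\mathcal T_\tau^N0(b)\le\int V^x(b)\,dP_X(x).$$

*Equality holds if the ratios do not depend on $x$ and no order is neutral, as in (4.2).*

*Proof.* By independence, $\nu$ is the same at all $x$. The positive part of $\delta_z^x(\alpha)$ is at most $R_\alpha$, and $\mathbb E\int\delta^x_Z=0$ for each $x$, so $\delta$ is jointly integrable. Jensen's inequality gives $\log\tau^z_\alpha\ge\int\delta^x_z(\alpha)\,dP_X(x)$. Hence, if $v\le\int V^xdP_X$, integrating Lemma 1 over $x$ gives $\mathcal T_\tau v\le\int V^xdP_X$. Induction proves the bound, and Theorem 2 gives the case of equality. ∎

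Without independence, a finite table of averaged ratios need not say anything about the effect of $Z$.

**Theorem 5.** *Let $p=2$ and $q=1$. Fix $K\ge2$, orders $0<\alpha_1<\dots<\alpha_J<1$ and $C>1$. There is one law of $(X,Z)$, satisfying (S1) with $Z\in\{1,\dots,K\}$, that has the following property. For every table $(t_{jk})\in[1/C,C]^{J\times K}$ there is a positive, continuous, nondecreasing $\varphi$ such that the DGP*

$$Y=\varphi(X)e^{-U},\qquad e^{-U}\text{ uniform on }[1/2,1]\text{ and independent of }(X,Z),$$

*has $\tau^k_{\alpha_j}=t_{jk}$ for all $j$ and $k$.*

In these DGPs, $Z$ affects neither the frontier nor the inefficiency. Yet the curves can rise, fall or cross in any prescribed way, and they can all lie above one or all below it. The construction, given in Appendix A.5, uses a strongly clustered input distribution. It shows that some restriction is needed in order to interpret $\tau_\alpha^z$, but it does not show that such distortions are typical.

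## 5 Conclusions

Given $\nu$ and a finite logarithmic moment, passing from order-$\alpha$ scores to their ratios loses exactly two things: a common factor, and the spacing of the quantile frontiers at the neutral orders. Everything else is recovered by isotonic regression and pooling. Under the assumptions of Theorem 3 the inversion can be made stable, and under those of Theorem 4 the ratios determine the frontier and the inefficiency themselves. For applied work, the height of a ratio curve is informative as well as its slope, and ratios at fixed plans should be examined before they are averaged.

We have not derived a sampling distribution for the reconstruction, since Theorem 3 takes the error $\eta$ as given. We also do not know whether order-$m$ ratios have a similar identifying power. Our argument depends on (2.3), which is specific to quantiles.

## A Appendix

### A.1 Proof of Theorem 1

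The main step is a comparison principle.

**Lemma 3.** *Let $v$ be continuous on $[0,1]$ with $\mathcal Tv\le v$. On each active interval $(u,u')$, the function $H=V-v$ lies on or below the chord joining $(u,H(u))$ and $(u',H(u'))$.*

*Proof. Step 1: an optimizer with values in $[u,u']$.* For every neutral order $s$, (2.4) gives

$$F_z(L(s)-)\le s\le F_z(L(s)).\tag{A.1}$$

For $b\in(u,u')$ and $t=L(b)$, put

$$G^-(z)=\max\{u,F_z(t-)\},\qquad G^+(z)=\min\{u',F_z(t)\}.$$

We have $u\le F_z(t)$ and $F_z(t-)\le u'$. This is trivial at the endpoints $0$ and $1$, and follows from (A.1) otherwise. Hence $G^-\le G^+$.

If $u=0$ or $t>L(u)$, then $G^-(z)=F_z(t-)$, whose mean is at most $b$. If $t=L(u)$, then $G^-\equiv u<b$. Similarly, $G^+(z)=F_z(t)$ if $u'=1$ or $t<L(u')$, and $G^+\equiv u'$ otherwise. In all cases $\mathbb EG^-\le b\le\mathbb EG^+$.

Choose a convex combination $G_b$ of $G^-$ and $G^+$ with mean $b$, the weight being a Borel function of $b$. Put also $G_u\equiv u$ and $G_{u'}\equiv u'$. By Lemmas 1 and 2,

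$$V(b)=\mathbb E\big[V(G_b(Z))-\Delta_Z(G_b(Z))\big],\qquad u\le b\le u'.\tag{A.2}$$

Subtracting the inequality $\mathcal Tv\le v$ gives $H(b)\le\mathbb EH(G_b(Z))$.

*Step 2: iteration.* Let $Z_1,Z_2,\dots$ be independent with law $\nu$. Set $B_0=b$ and $B_k=G_{B_{k-1}}(Z_k)$. This is a martingale in $[u,u']$, so it converges almost surely to some $B_\infty$ with mean $b$. By Step 1 and continuity, $H(b)\le\mathbb EH(B_\infty)$. It remains to show that $B_\infty\in\{u,u'\}$.

By (A.2),

$$\mathbb E\Delta_{Z_k}(B_k)=\mathbb EV(B_k)-\mathbb EV(B_{k-1})\to0 .$$

Let $\omega_z$ be the modulus of continuity of $\Delta_z$. It is bounded by the $\nu$-integrable function $\int_0^1|\delta_z|$. For $\epsilon>0$,

$$\mathbb E|\Delta_{Z_k}(B_k)-\Delta_{Z_k}(B_{k-1})|\le\mathbb E\omega_Z(\epsilon)+\mathbb E\big[\omega_{Z_k}(1)\,\mathbb 1(|B_k-B_{k-1}|>\epsilon)\big].$$

The last term tends to zero as $k\to\infty$, by uniform integrability. The other term tends to zero with $\epsilon$. Since $Z_k$ is independent of $B_{k-1}$, we obtain $\mathbb E\bar\Delta(B_{k-1})\to0$, and so $\mathbb E\bar\Delta(B_\infty)=0$. But $\bar\Delta>0$ on $(u,u')$ by Lemma 2. ∎

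*Necessity.* Equivalent DGPs share $\mathcal T$ and $\mathcal N$. Apply Lemma 3 with $v=\tilde V$, and then with the two DGPs exchanged. It follows that $V-\tilde V$ is affine on each active interval, so $\tilde L-L$ is constant there.

*Sufficiency.* Let $D=\tilde L-L$ be constant on each active interval, and put $\tilde L_z=\tilde L+\delta_z=L_z+D$. This function is left-continuous. We first show that $\tilde L_z(\alpha)\le\tilde L_z(\beta)$ for $\alpha<\beta$.

If $[\alpha,\beta)$ does not meet $\mathcal N$, then $D(\alpha)=D(\beta)$ and the claim is clear. Otherwise let $u$ be the least element of $\mathcal N\cap[\alpha,\beta)$. For every $s$ in this set, the first case and (2.4) give

$$\tilde L_z(\alpha)\le\tilde L_z(u)\le\tilde L(u)\le\tilde L(s+)\le\tilde L_z(s+).$$

If the set has a largest element $s$, then $\tilde L_z(s+)\le\tilde L_z(\beta)$ by the first case. If it has none, we can let $s\uparrow\beta$, and then $\tilde L_z(s+)\to\tilde L_z(\beta)$.

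Next we show that $\tilde L_Z(A)$ has the same law as $\tilde L(A)$. For neutral $u$, we have $W\le L(u)$ on $\{A\le u\}$ and $W\ge L(u)$ on $\{A>u\}$. Therefore

$$\operatorname{Prob}(W\le t,\ A\le u)=\min\{F(t),u\}=\operatorname{Prob}(L(A)\le t,\ A\le u),$$

and this also holds for $u=0$ and $u=1$. By subtraction, $W$ and $L(A)$ have the same law on the event $\{A\in I\}$, for each active interval $I$. Since $D$ is constant on $I$, the same is true of $\tilde L_Z(A)$ and $\tilde L(A)$. On $\{A\in\mathcal N\}$ these two variables are almost surely equal, because $\delta_z$ vanishes on $\mathcal N$ except at its countably many jumps.

Finally, multiply the outputs of the firms with $X\le x$ by $e^{D(A)}$. The new DGP has conditional log scores $\tilde L_z$ and unconditional log scores $\tilde L$, as required. ∎

### A.2 Proof of Theorem 2 and Corollary 2

*The algorithm iterates $\mathcal T$.* The least concave majorant of $V_N-\Delta_z$ is $a\mapsto-\int_0^a\ell_{N,z}$. Replacing $V_N-\Delta_z$ by this majorant does not change the supremum (2.2). Indeed, given $(B,Z)$, we may split $B$ between the nearest contact points on its left and right while keeping its mean. Now (2.3), applied to the family $(\ell_{N,z})$, gives $\mathcal TV_N=V_{N+1}$. This argument holds for any integrable $\delta$.

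*Convergence.* By Theorem 1 we may pass to the equivalent DGP whose spacing measure is $\mu$ restricted to $(0,1)\setminus\mathcal N$. Its quantile function is integrable because its increments are no larger than those of $L$. So we assume $\mu(\mathcal N)=0$ and $V=V^\circ$.

A Bernoulli variable $B$ independent of $Z$ shows that $\mathcal T0\ge0$. Since $0\le V=\mathcal TV$, we get

$$0\le V_N\le V_{N+1}\le V .$$

The upper bound also holds for the $V$ of every other equivalent DGP. The limit $v$ is concave and lies between $0$ and $V$, so it is continuous on $[0,1]$. By Dini's theorem the convergence is uniform, and hence $\mathcal Tv=v$.

Put $H=V-v\ge0$. This function is absolutely continuous and vanishes at $0$ and $1$. Its second derivative is the locally finite signed measure $-v''-\mu$, which is nonnegative on subsets of $\mathcal N$. If $c$ is the slope of the chord of $H$ over an active interval $(u,u')$, Lemma 3 gives

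$$H'(u+)\le c\ \text{ when }u>0,\qquad c\le H'(u'-)\ \text{ when }u'<1 .\tag{A.3}$$

So $H''$ also gives nonnegative mass to each active interval with both endpoints in $\mathcal N$. Summing these masses, we obtain for neutral $s<s'$

$$H'(s-)\le H'(s+)\le H'(s'-)\le H'(s'+).\tag{A.4}$$

The first inequality holds for every neutral $s$.

Let $h$ equal $H'(\cdot+)$ on $\mathcal N$, and the slope of the chord on each active interval. By (A.3) and (A.4), $h$ is nondecreasing. Thus $\bar H(b)=\int_0^bh$ is convex. It coincides with $H$ on $\mathcal N\cup\{0,1\}$ and with the chord on each active interval. Hence $0\le H\le\bar H\le0$, and $v=V$.

Formula (3.1) follows because the derivatives of convergent concave functions converge wherever the limit is differentiable. ∎

*Proof of Corollary 2.* Necessity follows from Theorem 2, since $V^\circ-\Delta_z$ is a linear function minus the integral of a conditional quantile function.

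Conversely, $v$ is continuous and concave, with $v(0)=0$ and $\mathcal Tv=v$. Let $L_z$ be the left derivative of the convex function $\Delta_z-v$, and take $Y=y\exp L_Z(A)$ on $\{X\le x\}$. By (2.3), the pooled quantile function satisfies $-\int_0^bL=\mathcal Tv(b)=v(b)$. Hence $L_z-L=\delta_z$. ∎

### A.3 Proof of Theorem 3

(i) Any $B$ coupled with one of $Z$ and $\hat\delta$ can be realized together with both, while preserving the coupling in (3.3). Put $e=\hat\delta-\delta_Z$, so that $\mathbb E\int e=0$. If $\mathbb EB=b$, the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\int_0^Be\Big|=\Big|\mathbb E\int_0^1e(\alpha)\{\mathbb 1(\alpha\le B)-b\}\,d\alpha\Big|\le\eta\,w(b).$$

Thus $|\hat{\mathcal T}v-\mathcal Tv|\le\eta w$ for every $v$. The same inequality, applied to $L-\mathbb EW$, gives $0\le V\le\sigma w$.

Suppose that $V-c_Nw\le\hat V_N\le V$, which holds for $N=0$ with $c_0=\sigma$. Then $\hat V_{N+1}\le\mathcal T\hat V_N\le V$. Taking $B=\Gamma_b(Z)$, which is optimal in Lemma 1, we also get

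$$\hat V_{N+1}(b)\ge\mathcal T(V-c_Nw)(b)-2\eta w(b)\ge V(b)-(\rho c_N+2\eta)w(b).$$

Induction gives (3.4).

(ii) Put $s=10\sqrt\gamma\le1$ and $h=\eta/(50\gamma)\le1$. Let $Z$ and $\zeta$ be independent standard normal variables, and consider $W=sZ+\theta\zeta$ for $\theta\in\{1,1+h\}$. With $\Phi$ the standard normal distribution function,

$$\delta_z(\alpha)=sz-\big(\sqrt{\theta^2+s^2}-\theta\big)\Phi^{-1}(\alpha),\qquad V(1/2)=\sqrt{\frac{\theta^2+s^2}{2\pi}} .$$

For $1\le\theta\le2$, the derivative in $\theta$ of the coefficient of $\Phi^{-1}$ is smaller than $s^2/2$ in absolute value, and the derivative of $V(1/2)$ exceeds $1/4$. So the log ratios are at distance less than $hs^2/2=\eta$, and the values of $V(1/2)$ differ by more than $h/4=\eta/(200\gamma)$.

The correlation $\kappa$ of $Z$ and $W$ is at least $s/\sqrt5$. For $t\ge0$,

$$\operatorname{Prob}(Z>0\mid W>t)\ge\operatorname{Prob}(Z>0\mid W>0)=\frac12+\frac{\arcsin\kappa}{\pi},$$

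and in the complementary group this probability is at most $1/2$. The case $t<0$ is symmetric. The two laws of $Z$ in (3.2) are therefore at total variation distance $d\ge s/(\pi\sqrt5)$. Their affinity is at most $\sqrt{1-d^2}\le1-s^2/(10\pi^2)\le1-\gamma$.

To obtain finite frontiers, replace $W$ by $\min(W,M)$. The two strict inequalities above persist for large $M$, and the variance does not increase. For $b>\operatorname{Prob}(W<M)$, the upper group has the law of $Z$ given $W>M$, so the bound on $\rho$ also persists. ∎

### A.4 Proof of Theorem 4

Take a countable dense set of points $x>\underline x$ without neutral orders. By (S1), the law of $Z$ given $X\le x$ has the same null sets as the law of $Z$. Corollary 1 gives numbers $c(x)$ such that, outside one null set of $z$,

$$\log\tilde Y\overset d=\log Y+c(x)\qquad\text{given }X\le x,\ Z=z .\tag{A.5}$$

Comparing upper endpoints gives $c(x)=\log\tilde\varphi(x,z)-\log\varphi(x,z)$. By continuity, this difference is free of $z$ for every $x>\underline x$. This extends $c$, and (A.5) extends with it. Fix $z$ and compare means in (A.5). We find

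$$c(x)-\mathbb E[c(X)\mid X\le x,Z=z]=\theta,\qquad \theta=\mathbb E[U|z]-\mathbb E[\tilde U|z].\tag{A.6}$$

We show that $c$ is constant.

*Case (a).* Here $c$ is continuous on the closed box, and letting $x\to\underline x$ gives $\theta=0$. Set $X_0=x$, and draw $X_{k+1}$ from the law of $X$ given $X\le X_k$ and $Z=z$. By (A.6), $c(X_k)$ is a bounded martingale. Each coordinate of $X_k-\underline x$ is nonincreasing. By (S1), it is at least halved at each step with conditional probability bounded away from zero. Hence $X_k\to\underline x$ almost surely, and $c(x)=c(\underline x)$.

*Case (b).* Choose $z$ as in (b). Regard $c$ and $\phi=\log\varphi(\cdot,z)$ as functions of $u=F_{X|Z}(x|z)\in(0,1]$. They are continuous and, for almost every $z$, square integrable. Equation (A.6) becomes

$$c(u)-\frac1u\int_0^uc=\theta .$$

The derivative of $u^{-1}\int_0^uc$ is then $\theta/u$, so $c(u)=c_0+\theta\log u$.

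Suppose that $\theta\ne0$, and let $T$ be uniform on $(0,1)$. Compare variances in (A.5). Since $\operatorname{Var}(\log T\mid T\le u)=1$, the covariance $\operatorname{Cov}(\phi(T),\log T\mid T\le u)$ must be a constant $\kappa$. That is,

$$\int_0^u\phi(s)\{1+\log(s/u)\}\,ds=\kappa u .$$

Differentiation gives $\phi(u)-u^{-1}\int_0^u\phi=\kappa$. As before, $\phi(u)=\phi_0+\kappa\log u$, which (b) excludes. So $\theta=0$ and $c$ is constant.

In both cases $\tilde\varphi=e^c\varphi$. Take the moment of order $s>0$ of the outputs in (A.5) at $x=\overline x$, and cancel the finite positive factor $e^{sc}\,\mathbb E[\varphi(X,z)^s|z]$. This gives $\mathbb E[e^{-s\tilde U}|z]=\mathbb E[e^{-sU}|z]$ for all $s>0$, so the two laws agree. ∎

### A.5 Proof of Theorem 5

*Geometry.* We work in the box $[0,K]^2$. For $k=1,\dots,K$, put $o_k=(k-1,K-k)$ and

$$S_k=\{o_k+(a,\tfrac32-a):0.6\le a\le0.9\}.$$

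Choose $2J$ distinct sites $\xi_{jk},\xi'_{jk}$ on the segment $\{o_k+(a,\tfrac12-a):0.1\le a\le0.4\}$. All $2JK$ sites lie on one line of slope $-1$. Every point of $S_k$ strictly dominates the sites with index $k$. It dominates no site, and no point of a segment, with another index.

*Frontiers.* Choose $h>0$ such that the first coordinates of distinct sites differ by more than $3h$. Let

$$\chi(x)=\min\{1,\ (2+\min(x_1,x_2)/h)_+\}.$$

Put $M=20C^2$ and $Q=[1/(3C),3C]^{J\times K}$. For $s\in Q$ define

$$\varphi_s(x)=\max\Big\{1,\ \max_{j,k}M^js_{jk}\,\chi(x-\xi_{jk}),\ \max_{j,k}M^j\chi(x-\xi'_{jk})\Big\}.$$

This function is positive, continuous and nondecreasing. Within distance $h$ in each coordinate, it equals $M^js_{jk}$ near $\xi_{jk}$ and $M^j$ near $\xi'_{jk}$. Since $M>18C^2$, for each $k$ the intervals $M^js_{jk}[1/2,1]$ are disjoint and increase with $j$. The same is true of the intervals $M^j[1/2,1]$.

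*The law of $(X,Z)$.* Choose $0=\beta_0<\alpha_1<\beta_1<\dots<\alpha_J<\beta_J=1$, and let $m_j=\beta_j-\beta_{j-1}$. For a small $\epsilon>0$, and for all $j$ and $k$, place

- mass $1$ uniformly on $S_k$, with $Z=k$;
- mass $\epsilon^2m_j$ at $\xi_{jk}$, with $Z=k$;
- mass $\epsilon m_j$ at $\xi'_{jk}$, with a value of $Z$ different from $k$.

Add to $X$ an independent perturbation uniform on $[0,\epsilon^3]^2$. Then add mass $\epsilon^3$ uniformly on $[0,K]^2\times\{1,\dots,K\}$, and normalize. The resulting law satisfies (S1) and does not depend on $s$.

*The ratios.* Let $x$ belong to the perturbed segment $S_k$. The mass below $x$ consists of the perturbed sites with index $k$ and a remainder of order $\epsilon^3$, uniformly in $x$. Given $X\le x$ and $Z=k$, the input is therefore near $\xi_{jk}$ with probability $m_j+O(\epsilon)$. Given only $X\le x$, it is near $\xi'_{jk}$ with probability $m_j+O(\epsilon)$.

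For small $\epsilon$, the conditional $\alpha_j$-quantile of $Y$ thus lies in $M^js_{jk}[1/2,1]$, and the unconditional one lies in $M^j[1/2,1]$. Their ratio lies in $[s_{jk}/2,\,2s_{jk}]$.

At every input level the ratios are bounded by $6CM^J$. Given $Z=k$, the input lies in the perturbed $S_k$ with probability $1-O(\epsilon)$. We can therefore fix $\epsilon$ such that

$$s_{jk}/3\le\tau^k_{\alpha_j}(s)\le3s_{jk}\qquad\text{for all }s\in Q\text{ and all }j,k.\tag{A.7}$$

*Conclusion.* Changing each $\log s_{jk}$ by at most $d$ changes $\log\varphi_s$, and hence every log quantile, by at most $d$. So $\tau^k_{\alpha_j}(s)$ is continuous in $s$. By (A.7), the continuous map

$$s\mapsto\big(t_{jk}\,s_{jk}/\tau^k_{\alpha_j}(s)\big)_{j,k}$$

sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\tau^k_{\alpha_j}(s)=t_{jk}$ for all $j$ and $k$. ∎
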